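# On the Finite Termination of a Descent Procedure for the Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the theorem of Pang and Leyffer that their linear programming procedure finds the minimum value-at-risk (VaR) in finitely many steps if every step improves strictly. By looking at the linear program of least value among those solved, we obtain a proof of a few lines that uses neither duality nor a decomposition of the feasible region. The original hypothesis holds for no infinite sequence, so we prove the theorem under a weaker one that can be met. An example shows that the conclusion fails for sequences that simply stop when no improvement is available.

## 1 Introduction

The value-at-risk of a portfolio is a quantile of its random loss. Rockafellar and Uryasev [8, 9] characterized it as the least minimizer of a convex function of one variable. Minimizing it over portfolios is nevertheless a nonconvex problem, for which mixed-integer [2], difference-of-convex [10], and bilinear [3] formulations have been proposed. Pang and Leyffer [7] treat the problem as a linear program with equilibrium constraints (LPEC); see [1] for a related formulation. They compute upper bounds by solving a sequence of restricted linear programs (LPs). Their Theorem 3.1 states that if the VaR decreases strictly at every step, then some iterate is globally optimal.

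The proof in [7] writes the feasible region of the LPEC as a finite union of polyhedra, asserts that the index sets defining them never repeat, and infers that all of them are visited. This inference is not valid, and the index sets can in fact repeat. We know of no other published proof of the theorem. The closest arguments concern general complementarity constraints, where working with finitely many polyhedral pieces is standard [4, 6]. In particular, Hu, Liu, Zeng, and Zhang [5, Lemma 2] show that an LP descent method becomes stationary because its objective values lie in a finite set. That lemma does not apply as it stands, since the VaR of a new iterate can take a continuum of values below the value of the LP that produced it.

Our goal is a complete proof from the definitions that needs as little as possible. We keep two ideas from [7]: there are finitely many restricted LPs, and the value of each one solved lies between two successive VaRs. We derive the second fact from a single sum and replace the rest of the argument by one comparison. The proof is in Section 3. Sections 4 and 5 are not needed for it; they show how far the statement can be taken.

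## 2 The VaR Minimization Problem

Let $X\subset\mathbb R^n$ be a nonempty compact polyhedron, and let $\beta\in(0,1)$. Let $y^1,\dots,y^k\in\mathbb R^n$ be loss scenarios with positive probabilities $p_1,\dots,p_k$ summing to one, and put $c_i\equiv p_i/(1-\beta)$. The value-at-risk $V(x)\equiv\mathrm{VaR}_\beta(x)$ is the least minimizer of the coercive convex function

$$
m\ \longmapsto\ m+\sum_{i=1}^k c_i\max(0,\,x^Ty^i-m).
$$

The least minimizer is at most $m$ exactly when the right derivative at $m$ is nonnegative. This gives the usual quantile description:

$$
V(x)\le m\quad\Longleftrightarrow\quad\sum_{i\,:\,x^Ty^i>m}c_i\ \le\ 1. \tag{1}
$$

The problem is to compute $m_{\rm VaR}\equiv\min_{x\in X}V(x)$.

### 2.1 The Restricted LPs

Write $s_i\equiv m+\tau_i-x^Ty^i$. The LPEC of [7] minimizes $m$ subject to $x\in X$ and

$$
0\le\tau_i\ \perp\ c_i-\lambda_i\ge0,\qquad 0\le\lambda_i\ \perp\ s_i\ge0\qquad(i=1,\dots,k),\qquad\sum_{i=1}^k\lambda_i=1, \tag{2}
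$$

where $\perp$ means that the product of the two quantities is zero.

A *step* from $x^\nu\in X$ is made as follows. Choose $(\tau^\nu,\lambda^\nu)$ satisfying (2) at $(m,x)=(V(x^\nu),x^\nu)$, with slacks $s^\nu$. Next, choose index sets $A$ and $B$ such that

$$
\{i:\tau_i^\nu>0\}\subseteq A\subseteq\{i:\lambda_i^\nu=c_i\},\qquad
\{i:\lambda_i^\nu>0\}\subseteq B\subseteq\{i:s_i^\nu=0\}. \tag{3}
$$

Finally, let $x^{\nu+1}$ be the $x$-part of any optimal solution of the following LP in $(m,x,\tau)$:

$$
\begin{array}{ll}
\text{minimize} & m\\[2pt]
\text{subject to} & x\in X,\quad \tau\ge0,\quad s\ge0,\\[2pt]
\text{and} & \tau_i=0\ \ \forall\, i\notin A,\qquad s_i=0\ \ \forall\, i\in B.
\end{array} \tag{4}
$$

We denote its optimal value by $\mu_\nu$. This is exactly the LP (6) of [7], where $A$ and $B$ are written $\alpha_\tau\cup\delta_\tau$ and $\alpha_\lambda\cup\delta_\lambda$. No rule is imposed on any of the choices.

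## 3 Finite Termination

The result below contains Theorem 3.1 of [7], which draws the same conclusion assuming strict decrease for *every* $\nu$.

**Theorem 3.1.** Let $x^0,x^1,x^2,\dots$ be a sequence in $X$ generated by successive steps. If $V(x^{\nu+1})<V(x^\nu)$ whenever $V(x^\nu)\ne m_{\rm VaR}$, then $V(x^{\nu_0})=m_{\rm VaR}$ for some finite $\nu_0$.

**Proof.** By (2) and (3), the point $(V(x^\nu),x^\nu,\tau^\nu)$ is feasible to (4). Hence $\mu_\nu\le V(x^\nu)$.

At any feasible point of (4), $x^Ty^i>m$ forces $\tau_i>0$ and so $i\in A$. Since $\sum_{i\in A}c_i=\sum_{i\in A}\lambda_i^\nu\le1$, (1) gives $V(x)\le m$. Hence $V(x^{\nu+1})\le\mu_\nu$.

There are finitely many pairs $(A,B)$, so among the values $\mu_\nu$ there is a least one, $\mu_r$. Then

$$
V(x^{r+1})\ \le\ \mu_r\ \le\ \mu_{r+2}\ \le\ V(x^{r+2}). \tag{5}
$$

The step from $x^{r+1}$ thus gives no strict decrease, and the hypothesis yields $V(x^{r+1})=m_{\rm VaR}$. $\square$

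Besides (1), the proof uses only the definition of a step. It does not need the optimality conditions of a lower-level LP, the equivalence of the LPEC with the VaR problem, the solvability of the LPEC, or the covering of its feasible region by the restricted LPs. All of these enter the argument in [7].

Since (5) holds for every infinite sequence of steps, no such sequence decreases strictly throughout. Read literally, the statement in [7] is therefore true but vacuous. Requiring a decrease only at nonoptimal iterates removes this defect and gives the meaning announced there: a procedure that keeps improving until it is optimal becomes optimal in finitely many steps.

### 3.1 Existence of the Steps

The theorem takes the sequence as given. For completeness, we check that a step can be made from every point of $X$.

Because $c_i>0$, (2) does not allow $\tau_i$ and $s_i$ to be both positive. Thus $(\tau,\lambda)$ solves (2) if and only if $\tau_i=\max(0,x^Ty^i-m)$ for all $i$ and

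$$
\sum_{i=1}^k\lambda_i=1,\qquad 0\le\lambda_i\le c_i,\qquad
\lambda_i=\begin{cases}c_i&\text{if }x^Ty^i>m,\\ 0&\text{if }x^Ty^i<m.\end{cases} \tag{6}
$$

At $m=V(x)$, the signs of the two one-sided derivatives give

$$
\sum_{i\,:\,x^Ty^i>m}c_i\ \le\ 1\ \le\sum_{i\,:\,x^Ty^i\ge m}c_i,
$$

so such a $\lambda$ exists. Sets satisfying (3) then exist by complementarity. The first two paragraphs of the proof above show that (4) is feasible and that $m\ge V(x)$ on its feasible set. Since $V(x)\ge\min_i x^Ty^i$ and $X$ is compact, the LP is bounded below and has an optimal solution.

We also note that (1) implies $|V(x)-V(x')|\le\max_i|(x-x')^Ty^i|$, so $V$ is continuous and $m_{\rm VaR}$ is attained. Finally, (6) is solvable at $m=V(x)$ and, by (1), at no smaller $m$. Hence $m_{\rm VaR}$ is also the optimal value of the LPEC, which is how it is defined in [7].

## 4 Numerical Examples

Both examples have $n=k=2$ and $\beta=p_1=p_2=1/2$. Thus $c_1=c_2=1$, and (1) gives $V(x)=\min(x^Ty^1,x^Ty^2)$.

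### 4.1 Reaching and Missing the Minimum

Let $X=\{(1-t,t):0\le t\le1\}$, $y^1=(1,3)$, and $y^2=(4,0)$. Then

$$
V=\min(1+2t,\ 4-4t),
$$

and $m_{\rm VaR}=0$ is attained at $t=1$.

At an iterate with $t>1/2$, (6) forces $\lambda=(1,0)$. So $A=\{1\}$, and $B$ is $\{1\}$ or $\{1,2\}$. The LP minimizes $m$ subject to $0\le t\le 1$ and $4-4t\le m\le1+2t$, with $m=4-4t$ if $B=\{1,2\}$. In both cases the unique solution is $(m,t)=(0,1)$. Starting at $t=3/4$ gives the VaRs $1,0,0,\dots$, so the hypothesis of Theorem 3.1 can be met. The LPs with $A=\{2\}$ are never visited.

At an iterate with $t<1/2$, we have instead $\lambda=(0,1)$ and $A=\{2\}$, and $B$ is $\{2\}$ or $\{1,2\}$. The LP minimizes $m$ subject to $0\le t\le 1$ and $1+2t\le m\le4-4t$, with $m=1+2t$ if $B=\{1,2\}$. In both cases the unique solution is $(m,t)=(1,0)$. Starting at $t=1/4$ gives the VaRs $3/2,1,1,\dots$, whatever choices are made.

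The points $t=1/4$ and $t=0$ thus form a strictly improving sequence that admits no further improvement and misses $m_{\rm VaR}$. Consequently, the theorem of [7] is false if it is read as a statement about finite sequences that cannot be improved further.

### 4.2 Repeated Index Sets

Let $X=[0,1]^2$, $y^1=(1,0)$, and $y^2=(1,-1)$, so that $V(x)=x_1-x_2$. At both $x^0=(1,0)$ and $x^1=(0,0)$ we have $\tau=s=0$, and we may take $\lambda=(1,0)$, $A=\emptyset$, and $B=\{1\}$. The resulting LP minimizes $m=x_1$ over $X$. It has value $0$, and every point $x=(0,t)$ of $X$ is optimal.

The same LP can therefore lead from $x^0$ to $x^1$ and then to $x^2=(0,t)$, for any $t\in(0,1]$. The VaRs $1,0,-t$ decrease strictly although the index sets repeat, and $V(x^2)$ is not confined to a finite set. This is why the proof of Theorem 3.1 minimizes over the LP values rather than the VaRs.

## 5 Local Optimality

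We now identify the points at which the procedure can get stuck. For general LPECs, the link between local minimality and optimality on all adjacent pieces is known; see [5, Sections 2 and 3.1]. The next result is its counterpart for the function $V$.

**Proposition 5.1.** A step from $x^0\in X$ with $V(x^1)<V(x^0)$ exists if and only if $x^0$ is not a local minimizer of $V$ on $X$.

**Proof.** Write $m_0\equiv V(x^0)$, and recall that $V(x)\le m$ on the feasible set of (4).

Suppose that $x^0$ is not a local minimizer. By continuity, there is an $x\in X$ with $m\equiv V(x)<m_0$ such that $x^Ty^i-m$ has the sign of $(x^0)^Ty^i-m_0$ whenever the latter is nonzero. Let $(\tau,\lambda)$ solve (2) at $(m,x)$. Then $\lambda$ also satisfies (6) at $(m_0,x^0)$, so we may take

$$
\lambda^0=\lambda,\qquad A=\{i:\lambda_i=c_i\},\qquad B=\{i:\lambda_i>0\}.
$$

The point $(m,x,\tau)$ is feasible to the resulting LP. Hence $V(x^1)\le\mu_0\le m<m_0$.

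Conversely, suppose that a step gives $m_1\equiv V(x^1)<m_0$. Put $x(t)\equiv(1-t)x^0+tx^1$ for $0<t\le1$. It suffices to show that $V(x(t))<m_0$.

If $\mu_0<m_0$, then convexity of the feasible set of (4) gives $V(x(t))\le(1-t)m_0+t\mu_0<m_0$.

If $\mu_0=m_0$, let $S\equiv\{i:(x^1)^Ty^i\le m_1\}$. For $i\in S$, the optimal solution of (4) has $s_i\ge m_0-m_1>0$. So $i\notin B$, whence $\lambda_i^0=0$ by (3) and $(x^0)^Ty^i\le m_0$ by (6). It follows that

$$
x(t)^Ty^i\le(1-t)m_0+tm_1\qquad\forall\, i\in S.
$$

Applying (1) at $x^1$ gives $\sum_{i\notin S}c_i\le1$. Applying it at $x(t)$ then gives $V(x(t))\le(1-t)m_0+tm_1<m_0$. $\square$

## 6 Conclusion

We have proved the finite termination theorem of Pang and Leyffer, under a weaker hypothesis, from the quantile description (1) and the single comparison (5). That comparison shows that every strictly improving sequence of steps is finite. By Proposition 5.1, such a sequence admits no further improvement exactly when it has reached a local minimizer of the VaR. Global optimality in the theorem thus comes from the hypothesis that improvement continues at every nonoptimal iterate. Without that hypothesis it must be certified separately, for instance by the lower bounds and branch-and-cut scheme of [7].
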